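# The price of over-smoothing in $L^p$ for Tikhonov and RKHS regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang and Lu showed that over-smoothing by adaptive fractional Sobolev norms keeps the optimal $L^2$ convergence rate in the small noise limit. We show that this conclusion does not extend to $L^p$ for any $p>2$, and we determine what replaces it. A penalty of order $s$ loses an amount of regularity that is a convex nonincreasing function of $1/(s+1)$ with values in $[0,\frac12-\frac1p]$. Every such function occurs. In particular, raising the order from a value $s_0$ that attains the full rate to a value $s$ can cost $(\frac12-\frac1p)\frac{s-s_0}{s+1}$ derivatives, and no more. The lower bounds hold almost surely for every choice of the hyper-parameter. In one example, conventional Tikhonov regularization converges uniformly at the full rate on a Hölder ball, while RKHS regularization and spectral cut-off fail to converge uniformly for a member of that ball.

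**Keywords:** ill-posed inverse problem, over-smoothing, small noise, uniform convergence, lower bound

## 1 Introduction

We study the recovery of a function $\phi_*\in L^2_\rho$ from data
$$y=L\phi_*+\sigma\dot W,$$
where $L$ is a compact linear operator and $\dot W$ is white noise. Lang and Lu [11] regularize this problem by the penalty $\lambda\|\mathcal L^{-s/2}\phi\|^2_{L^2_\rho}$, where $\mathcal L=L^*L$. The order $s=0$ gives conventional Tikhonov regularization, and $s=1$ gives the data-adaptive RKHS regularization of [12].

Suppose that the eigenvalues of $\mathcal L$ decay like $i^{-\theta}$ and the coefficients of $\phi_*$ like $i^{-\alpha-1/2}$. For $\theta(s+1)\ne\alpha$, Theorem 3.3 of [11] states that the best mean squared $L^2_\rho$ error has order
$$\sigma^{R(\min\{\theta(s+1),\,\alpha\})},\qquad R(\nu):=\frac{4\nu_+}{2\nu_++\theta+1}.\tag{1.1}$$
Thus every large $s$ attains the *full rate* $R(\alpha)$. The only drawback of a large $s$ found in [11] is that $\lambda$ becomes hard to select.

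It is natural to ask whether over-smoothing remains harmless for the $L^p_\rho$ error, and especially for the uniform error, which controls point evaluations of the estimator. We show that it does not. There are three main results.

- **All rate curves.** In $L^p_\rho$, the exponent in (1.1) holds with $\alpha$ replaced by $\alpha-\ell(\frac1{s+1})$, where $\ell$ is convex, nonincreasing, and takes values in $[0,\frac12-\frac1p]$. There is no other constraint on $\ell$ (Theorem 3.2). This gives the sharp price of over-smoothing (Corollary 3.3).
- **Lower bounds for all hyper-parameters.** For each $\ell$, we construct an operator for which the corresponding rates hold on a whole Hölder ball. For one function in the ball, they cannot be improved even if $\lambda$ is chosen with knowledge of that function and of the noise (Theorem 4.1).
- **One deconvolution problem exhibits every curve.** For a single operator with sine eigenfunctions, all curves arise by changing only the signs of the coefficients of $\phi_*$ (Theorem 4.2). These signs have no effect on the mean squared $L^2_\rho$ error.

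**Notations.** We write $\|\cdot\|_p$ for the norm of $L^p_\rho$ and $p'$ for the conjugate exponent. We set
$$\delta=\tfrac12-\tfrac1p,\qquad \kappa=\tfrac{\theta+1}2,\qquad u_+=\max\{u,0\}.$$
Positive constants $c,C$ may depend on the problem, on $p$ and $s$, and on auxiliary exponents. They do not depend on $\sigma$, $\lambda$, or the frequency. The imaginary unit is $\mathrm i$.

**Related works.** The optimality of over-smoothing in Hilbert scales goes back to Natterer [14]. The filters used here also appear as fractional Tikhonov filters [8]. Wang, Lu and Yu [16] extend (1.1) to Sobolev balls and discuss the threshold case. For quadratic prediction risk, spectral cut-off is within a constant factor of ridge regression on every fixed-design problem [4], and of every monotone filter under Gaussian design with bounded signal-to-noise ratio [10]. Our examples rule out an analogous comparison for the $L^p$ error.

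Bounds in stronger norms are known in kernel regression [5, 17]. Transferring them to $L^p$ by embedding loses the same regularity for every filter of sufficient qualification. This corresponds to the bound $\ell\le\delta$. Maran and Szepesvári [13] study Lebesgue constants of the ridge operator. The closest example is due to Hou and Li [9]. They construct a kernel in dimension $d$ for which the pointwise ridge bias on a Hölder ball loses $d/2$ derivatives, by coupling two vectors in each block of wavelets. This corresponds to the maximal loss at $s=0$ and $p=\infty$. Our first construction uses a long chain of vectors instead of a pair, which allows it to distinguish between orders.

Several ideas in the proofs are classical. Powers of a sectorial operator have proportionally larger angles [6], which suggests that stability in a Banach norm can deteriorate with $s$. The convexity argument follows the theory of abscissas of summability of Dirichlet series [2, 7]. Bounding entries of matrix functions by polynomial approximation comes from [3], and [1] applies it to the Fermi–Dirac function, which is our filter in logarithmic variables. To our knowledge, the characterization of the rate curves and the matching lower bounds are new.

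## 2 Tikhonov and RKHS regularization in $L^p$

### 2.1 The inverse problem and the estimators

Let $\rho$ be a probability measure with compact support $\mathcal S\subset\mathbb R$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\mathcal L$, with real orthonormal eigenfunctions $\psi_i$. The data enter through
$$\phi^y=L^*y=\mathcal L\phi_*+\sigma\sum_i\lambda_i^{1/2}\xi_i\psi_i,$$
where the $\xi_i$ are independent standard Gaussians. The estimators of [11] are
$$\widehat\phi^s_\lambda=(\mathcal L^{s+1}+\lambda)^{-1}\mathcal L^s\phi^y,\qquad 0\le s<\infty.$$
We include spectral cut-off as the case $s=\infty$, by setting $\widehat\phi^\infty_\lambda=\sum_{\lambda_i\ge\lambda}\lambda_i^{-1}\langle\phi^y,\psi_i\rangle\psi_i$. Throughout, $2<p\le\infty$.

**Assumption 2.1.**

1. *(Spectrum.)* $\lambda_i\asymp i^{-\theta}$ with $\theta>1$.
2. *(True function.)* $\phi_*=\sum_ic_i\psi_i\in L^p_\rho$, where $|c_i|\asymp\lambda_i^r$ and $\alpha:=\theta r-\frac12>0$.
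3. *(Eigenfunctions.)* There is $K\geq 1$ such that, for all $n$, $\sum_{i\le n}\psi_i^2\le Kn$ on $\mathcal S$ and $\psi_n$ is Lipschitz with constant $Kn^K$.

The decay conditions are the polynomial case of [11, Assumption 3.2]. The third condition connects $L^2_\rho$ with $L^p_\rho$ and holds for the trigonometric system. Together with the first, it implies that $\mathcal L$ has a continuous kernel. Cauchy–Schwarz and interpolation give
$$\|f\|_p\le(Kn)^\delta\|f\|_2\qquad\text{for }f\in\operatorname{span}\{\psi_1,\dots,\psi_n\}.\tag{2.1}$$

### 2.2 The error in logarithmic variables

Write
$$a=\theta(s+1),\qquad \lambda_i=e^{-\theta x_i},\qquad \lambda=e^{-au},\qquad F_a(x)=\frac1{1+e^{-ax}}.$$
Then $x_i=\log i+O(1)$. For $s=\infty$, take $a=\infty$, $\lambda=e^{-\theta u}$ and $F_\infty=\mathbf 1_{(0,\infty)}$. In all cases,
$$\widehat\phi^s_\lambda-\phi_*=-b_a(u)+\sigma\eta_a(u),\tag{2.2}$$
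where the bias and noise terms are
$$b_a(u)=\sum_iF_a(x_i-u)c_i\psi_i,\qquad \eta_a(u)=\sum_i\bigl(1-F_a(x_i-u)\bigr)e^{\theta x_i/2}\xi_i\psi_i.$$
The following estimates are proved in Appendix A.

**Lemma 2.2.** Let Assumption 2.1 hold and let $0\le s\le\infty$.

(a) For all $u$, $\|b_a(u)\|_2\ge ce^{-\min\{a,\alpha\}u_+}$.

(b) For finite $\gamma$ with $(\delta-\alpha)_+<\gamma\le a$ and all $u$, $\|\phi_*-b_a(u)\|_p\le Ce^{\gamma u}$.

(c) For every $\epsilon>0$, there is a random variable $Z$ with $\mathbb EZ^2<\infty$ such that $\|\eta_a(u)\|_\infty\le Ze^{(\kappa+\epsilon)u_+}$ for all $u$.

(d) For large $u$, $\mathbb E\|\widehat\phi^s_\lambda-\phi_*\|_2^2\ge c\sigma^2e^{2\kappa u}$. Moreover, almost surely there is $u_0$ such that $\|\widehat\phi^s_\lambda-\phi_*\|_2\ge c\sigma e^{\kappa u}$ for all $u\ge u_0$ and all $\sigma>0$.

## 3 Small noise analysis of the $L^p$ error

### 3.1 The possible convergence rates

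**Definition 3.1.** The *rate* $\Gamma_p(s)$ is the supremum of all $\gamma\ge0$ for which some continuous function $\lambda:(0,1]\to(0,\infty)$ satisfies
$$\mathbb E\|\widehat\phi^s_{\lambda(\sigma)}-\phi_*\|_p^2=O(\sigma^\gamma)\qquad(\sigma\to0).$$
A *loss profile* is a continuous, convex, nonincreasing function $\ell:[0,1]\to[0,\delta]$. For $0\le s\le\infty$, we set
$$\nu_\ell(s)=\min\Bigl\{\theta(s+1),\ \alpha-\ell\Bigl(\frac1{s+1}\Bigr)\Bigr\}.$$

The function $\lambda(\sigma)$ may depend on $\phi_*$. In particular, the powers of $\sigma$ that give the rates in [11] are allowed.

**Theorem 3.2 (Characterization of rate curves).** Fix $\theta>1$, $\alpha>0$ and $2<p\le\infty$. A function on $[0,\infty)$ is the rate $\Gamma_p$ of some problem satisfying Assumption 2.1 if and only if it equals $s\mapsto R(\nu_\ell(s))$ for some loss profile $\ell$.

**Corollary 3.3 (Sharp price of over-smoothing).** Under Assumption 2.1, if $\Gamma_p(s_0)=R(\alpha)$, then
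$$\Gamma_p(s)\ge R\Bigl(\alpha-\delta\,\frac{s-s_0}{s+1}\Bigr)\qquad\text{for }s_0\le s<\infty.$$
For every $s_0\geq 0$ with $\theta(s_0+1)\ge\alpha$, there is a problem for which equality holds for all these $s$.

*Proof.* Put $v_0=1/(s_0+1)$. The hypothesis gives $\theta(s_0+1)\ge\alpha$ and $\ell(v_0)=0$. By convexity, $\ell(v)\le\delta(1-v/v_0)$ on $[0,v_0]$. Equality holds for the profile $\ell(v)=\delta(1-v/v_0)_+$. ∎

The proof of Theorem 3.2 has three steps.

- Step 1: Express the rate through the decay exponent of the bias.
- Step 2: Identify this exponent by analytic continuation, and deduce convexity.
- Step 3: Construct a problem for each profile.

### 3.2 Reduction to the bias

For Step 1, define
$$\nu_*(a)=\sup\{\nu\in\mathbb R:\ \|b_a(u)\|_p=O(e^{-\nu u})\text{ as }u\to\infty\}.$$
Lemma 2.2(a) gives $\nu_*(a)\le\min\{a,\alpha\}$.

**Lemma 3.4.** Let Assumption 2.1 hold and let $0\le s\le\infty$.

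(a) $\Gamma_p(s)=R(\nu_*(a))$.

(b) Suppose that $\nu_0>-\frac12$ and $\|b_a(u)\|_p\ge e^{-(\nu_0+o(1))u}$ as $u\to\infty$. Then, for every $\nu>\nu_0$,
$$\liminf_{\sigma\to0}\ \sigma^{-R(\nu)}\inf_{\lambda>0}\|\widehat\phi^s_\lambda-\phi_*\|_p^2>0\qquad\text{almost surely}.\tag{3.1}$$

*Proof.* For $\nu\ge0$, define $u_\sigma$ by
$$e^{u_\sigma}=\sigma^{-1/(\nu+\kappa)},\qquad\text{so that}\qquad e^{-\nu u_\sigma}=\sigma e^{\kappa u_\sigma}=\sigma^{R(\nu)/2}.\tag{3.2}$$

(a) A constant $\lambda$ attains $\gamma=0$. If $0<\nu<\nu_*(a)$, then by (2.2) and Lemma 2.2(c), the choice $u=u_\sigma$ attains every $\gamma<R(\nu)$.

Conversely, suppose that a continuous choice $u(\sigma)$ attains some $\gamma\in(0,2)$. Jensen's inequality gives $\|b_a(u(\sigma))\|_p^2\le C\sigma^\gamma$, so $u(\sigma)\to\infty$ by Lemma 2.2(a). Lemma 2.2(d) then gives $\sigma^{2-\gamma}\le Ce^{-2\kappa u(\sigma)}$. By continuity, every large $u$ equals $u(\sigma)$ for some small $\sigma$. Hence
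$$\|b_a(u)\|_p\le Ce^{-\kappa\gamma u/(2-\gamma)}$$
for all large $u$. Thus $\nu_*(a)\ge\kappa\gamma/(2-\gamma)$, which means $\gamma\le R(\nu_*(a))$. Since $R(\nu_*(a))<2$, no $\gamma\ge2$ is attained either.

(b) We may assume $\nu\ge0$. Put $\epsilon=(\nu-\nu_0)/3$. The hypothesis and Lemma 2.2(a) give $\|b_a(u)\|_p\ge ce^{-(\nu-2\epsilon)u_+}$ for all $u$. Since $\kappa+\nu-\epsilon>0$, we have, uniformly for $u\le u_\sigma$,
$$\frac{\sigma\|\eta_a(u)\|_p}{\|b_a(u)\|_p}\le CZ\sigma e^{(\kappa+\nu-\epsilon)u_\sigma}=CZe^{-\epsilon u_\sigma}\longrightarrow0.$$
For small $\sigma$, the error at every $u\le u_\sigma$ is therefore at least $ce^{-\nu u_\sigma}$. At every $u\ge u_\sigma$, it is at least $c\sigma e^{\kappa u_\sigma}$ by Lemma 2.2(d). Now apply (3.2). ∎

### 3.3 Convexity of the loss

Step 2 uses the fact that $F_a$ is holomorphic in a strip of half-width $\pi/a$. A larger $s$ narrows this strip.

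**Lemma 3.5.** Under Assumption 2.1, there is a concave nondecreasing function $g:(0,\infty)\to[\alpha-\delta,\alpha]$ such that
$$\nu_*(a)=\min\{a,\ g(\pi/a)\}\qquad\text{for }\theta\le a<\infty.$$

*Proof.* Consider the series
$$\Phi(z)=\sum_ic_ie^{zx_i}\psi_i,$$
summed in groups $j<x_i\le j+1$. By (2.1), the $j$th group has $L^p_\rho$ norm at most $Ce^{(\operatorname{Re}z-\alpha+\delta)j}$, locally uniformly in $\operatorname{Re}z$. Hence $\Phi$ is an $L^p_\rho$-valued holomorphic function on $\operatorname{Re}z<\alpha-\delta$, and it is bounded on closed vertical strips there. Note that $\alpha-\delta>-\frac12$.

For $\omega>0$, let $g(\omega)$ be the supremum of all $\nu>-\frac12$ such that $\Phi$ extends holomorphically to a neighborhood of the strip $-\frac12\le\operatorname{Re}z\le\nu$ and satisfies
$$\|\Phi(z)\|_p\le Ce^{\omega|\operatorname{Im}z|}$$
on that strip. The function $g$ is nondecreasing, and $g\ge\alpha-\delta$. By the identity theorem, any such extension lies in the closed span of the $\psi_i$ and has coefficients $c_ie^{zx_i}$. These are square summable only when $\operatorname{Re}z<\alpha$. Thus $g\le\alpha$.

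*Concavity.* It suffices to consider $\omega_0<\omega_1$ with $g(\omega_0)<g(\omega_1)$. Take
$$-\tfrac12<\nu_0<g(\omega_0)<\nu_1<g(\omega_1),$$
and choose $A>0$ and $B\in\mathbb R$ with $A\nu_k+B=\omega_k$ for $k=0,1$. The functions $\Phi(z)\exp(\pm\mathrm i(Az^2/2+Bz))$ have norms
$$\|\Phi(z)\|_p\,e^{\mp(A\operatorname{Re}z+B)\operatorname{Im}z}.$$
They are bounded on the boundary of the respective half-strips $\nu_0\le\operatorname{Re}z\le\nu_1$, $\pm\operatorname{Im}z\ge0$, and they grow at most exponentially inside. By the Phragmén–Lindelöf principle, they are bounded inside. Therefore $g(A\nu+B)\ge\nu$ for $\nu_0\le\nu\le\nu_1$. Letting $\nu_k\uparrow g(\omega_k)$ proves concavity. In particular, $g$ is continuous.

*Transform identities.* Put
$$\bar\phi_a(u)=\phi_*-b_a(u)=\sum_iF_a(u-x_i)c_i\psi_i,\qquad G_a(z)=\frac{\pi}{a\sin(\pi z/a)}.$$
The beta integral gives $\int_{\mathbb R}e^{zu}F_a(u-x)\,du=-G_a(z)e^{zx}$ for $-a<\operatorname{Re}z<0$. Comparing coefficients, we obtain
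$$G_a(z)\Phi(z)=-\int_{\mathbb R}e^{zu}\bar\phi_a(u)\,du\qquad\text{for }\operatorname{Re}z\text{ near }-\tfrac12,\tag{3.3}$$
and, by Fourier inversion,
$$\bar\phi_a(u)=-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=-1/2}G_a(z)\Phi(z)e^{-zu}\,dz.\tag{3.4}$$
The first integral converges absolutely in $L^p_\rho$ by Lemma 2.2(b). The second does so because $|G_a(z)|\le Ce^{-\pi|\operatorname{Im}z|/a}$ for $|\operatorname{Im}z|\ge1$.

*Lower bound on $\nu_*$.* Let $0<\omega<\pi/a$ and $-\frac12<\nu<\min\{a,g(\omega)\}$, with $\nu\ne0$. Move the contour in (3.4) to $\operatorname{Re}z=\nu$, where the integral is $O(e^{-\nu u})$. If $\nu>0$, the contour crosses the pole at $0$, whose residue is $\Phi(0)=\phi_*$. This residue cancels $\phi_*$ in $b_a=\phi_*-\bar\phi_a$. If $\nu<0$, the term $\phi_*$ is itself $O(e^{-\nu u})$. In both cases $\nu_*(a)\ge\nu$. By continuity of $g$, we get $\nu_*(a)\ge\min\{a,g(\pi/a)\}$.

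*Upper bound on $\nu_*$.* Let $-\frac12<\nu<\nu_*(a)$. Rewrite (3.3) as
$$G_a(z)\Phi(z)=\frac{\phi_*}{z}+\int_0^\infty e^{zu}b_a(u)\,du-\int_{-\infty}^0e^{zu}\bar\phi_a(u)\,du.$$
Both integrals are holomorphic and bounded on a neighborhood of the strip $-\frac12\le\operatorname{Re}z\le\nu$. The functions $1/G_a(z)$ and $1/(zG_a(z))$ are entire and are $O(e^{\pi|\operatorname{Im}z|/a})$. Dividing by $G_a$ therefore extends $\Phi$ and shows that $g(\pi/a)\ge\nu$. Since also $\nu_*(a)\le a$, the proof is complete. ∎

*Proof of Theorem 3.2.* For a given problem, set $\ell(v)=\alpha-g(\pi v/\theta)$ for $0<v\le1$, and $\ell(0)=\ell(0+)$. This is a loss profile, and Lemmas 3.4(a) and 3.5 give $\Gamma_p(s)=R(\nu_\ell(s))$. The converse is Step 3, and it follows from Theorem 4.1 below. ∎

## 4 Examples

In this section, $\rho$ is Lebesgue measure on $[0,1]$ and $w_k(t)=\sqrt2\sin(k\pi t)$. We construct $\mathcal L$ and take $L=\mathcal L^{1/2}$. Let $\mathcal C^\alpha$ be the space with norm
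$$\|\phi\|_{\mathcal C^\alpha}=\sup_{N\ge1}N^\alpha\operatorname{dist}_{L^\infty}\bigl(\phi,\operatorname{span}\{w_k:k<N\}\bigr).$$
By the Jackson–Bernstein theorems [18], it consists of the functions whose odd $2$-periodic extension is in the Hölder–Zygmund class of order $\alpha$.

**Theorem 4.1 (Every profile occurs on a Hölder ball).** Let $\theta>1$, $\alpha>0$ and $2<p\le\infty$, and let $\ell$ be a loss profile. There are an injective operator $\mathcal L$ and a function $\phi_*$ in the unit ball of $\mathcal C^\alpha$ that satisfy Assumption 2.1 and have the following properties for every $s\in[0,\infty]$.

(a) If $0<\nu<\nu_\ell(s)$, then some power $\lambda=\sigma^\gamma$ gives mean squared $L^p$ error $O(\sigma^{R(\nu)})$, uniformly over all true functions in the unit ball of $\mathcal C^\alpha$.

(b) If $\nu>\nu_\ell(s)$, then the lower bound (3.1) holds for $\phi_*$.

**Theorem 4.2 (Every profile occurs for one operator).** For each $\theta>1$, there is an operator $\mathcal L$ with eigenfunctions $\{w_k\}$ and eigenvalues $\lambda_i\sim i^{-\theta}$ that has the following property. For every $r>1/(2\theta)$, every $p>2$ and every loss profile $\ell$, there are signs such that $\phi_*=\sum_i\pm\lambda_i^r\psi_i$ is continuous, Assumption 2.1 holds, and $\Gamma_p(s)=R(\nu_\ell(s))$ for all finite $s$. For these $s$, (3.1) holds for all $\nu>\nu_\ell(s)$.

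When $\nu_\ell(s)<0$, we can take $\nu=0$ in (3.1). The error then stays bounded away from zero, however $\lambda$ is chosen.

For instance, take $\ell(v)=\delta(1-v)$ and $\alpha<\delta/2$. Conventional Tikhonov regularization attains the full rate, while every order $s\in[1,\infty]$ is inconsistent in $L^p$. The threshold $\delta/2$ cannot be raised: by Corollary 3.3, the full rate at $s=0$ forces a positive rate at $s=1$ whenever $\alpha>\delta/2$. The table lists the exponents for this profile with $p=\infty$ and $\theta=2$.

| | $L^2$, any $s$ | $L^\infty$, $s=0$ | $L^\infty$, $s=\frac12$ | $L^\infty$, $s=1$ | $L^\infty$, cut-off |
|---|---|---|---|---|---|
| $\alpha=1$ | $4/5$ | $4/5$ | $5/7$ | $2/3$ | $1/2$ |
| $\alpha=1/5$ | $4/17$ | $4/17$ | $1/23$ | inconsistent | inconsistent |

### 4.1 Common ingredients

**Lines.** Enumerate as $(d_m,\tau_m)_{m\ge1}$ the rational pairs in $[0,\delta]\times(0,\infty)$ such that $d_m-\pi\tau_mv/\theta\le\ell(v)$ on $[0,1]$. The profile is the supremum of its supporting lines at interior points. These have nonpositive slopes and intercepts in $[0,\delta]$, so they can be approximated from below by lines in our list. Hence
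$$\ell(\theta/a)=\sup_m\,(d_m-\pi\tau_m/a),\qquad\theta\le a\le\infty.\tag{4.1}$$

**Blocks.** For $j\ge0$, block $j$ consists of the integer frequencies in $[e^j,e^{j+1})$. Let $\Pi_j$ be the orthogonal projection onto the corresponding sines. Put
$$W_j=j^{2/3},\qquad \mathcal M_j=\{m\le j:\ j^{-1/4}\le\tau_m\le j^{1/4}\}.$$
By Bertrand's postulate, choose odd primes $M_j\asymp\exp(j-j^{3/4})$. Fix $j_0\ge8$ such that $2j^3M_j\le e^j$ and $j^{23/12}+1\le j^2$ for $j\ge j_0$. Set $\mathcal M_j=\emptyset$ for $j<j_0$. Each $m$ belongs to $\mathcal M_j$ for all large $j$. Since $\sum_jj^3\exp(W_j-j^{3/4})<\infty$, dominated convergence gives
$$\sum_{j:\ j-W_j\le x}j^3M_j=o(e^x)\qquad(x\to\infty).\tag{4.2}$$
All $o(j)$ terms below are uniform in $u$ and in $m\in\mathcal M_j$.

**Dirichlet kernels.** For an interval $A$ of positive integers, let $\chi_A=|A|^{-1/2}\sum_{k\in A}w_k$. The bound $|\sum_{k\in A}w_k(t)|\le\sqrt2\min\{|A|,1/t\}$ implies
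$$\|\chi_A\|_p\le C|A|^\delta,\qquad\|\chi_A\|_{p'}\le C|A|^{-\delta}\log(2|A|).\tag{4.3}$$
By the usual bound on Lebesgue constants, the projection onto an interval of frequencies in block $j$ has norm at most $C(j+1)$ on every $L^q$, $1\le q\le\infty$. Consequently,
$$\|\Pi_j\phi\|_\infty\le C(j+1)e^{-\alpha j}\|\phi\|_{\mathcal C^\alpha}.\tag{4.4}$$

### 4.2 Chains of Dirichlet kernels

For Theorem 4.1, we couple a chain of increasingly concentrated Dirichlet kernels by a tridiagonal matrix. The filter carries part of a flat function to the concentrated end of the chain. The next lemma, proved in Appendix A, shows that the amount is governed by $\pi/a$.

**Lemma 4.3.** Let $J$ be the $n\times n$ tridiagonal matrix with zero diagonal and off-diagonal entries $W/2$, where $W\ge2$ and $W^2\le n\le W^3$.

(a) For $1\le a<\infty$, $0<\omega<\pi/a$ and $h\in\mathbb R$,
$$|F_a(J-h)_{ll'}|\le C_{a,\omega}\,We^{aW}\min\{1,e^{-ah}\}\,e^{-\omega|l-l'|/W}.$$

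(b) For $1\le a\le\infty$, $W$ sufficiently large in terms of $a$, and $0\le h\le1$,
$$\max_{l\in\{n-1,n\}}|F_a(J-h)_{l1}|\ge c_aW^{-3}e^{-\pi n/(aW)}.$$

*Proof of Theorem 4.1.*

**The operator.** For each $j$ and each $m\in\mathcal M_j$, let $n=\lceil\tau_mjW_j\rceil$. Then $W_j^2\le n\le W_j^3=j^2$. In block $j$, reserve intervals $A_1,\dots,A_n,B_1,\dots,B_n$ with
$$|A_l|=\bigl\lceil M_j^{\,d_m(l-1)/(\delta n)}\bigr\rceil,\qquad|B_l|=M_j.$$
We suppress their dependence on $(j,m)$. Their total length over all $m$ is at most $2j^3M_j\le e^j$. We can therefore choose them all disjoint and leave at least $ce^j$ frequencies of the block unused. Write $\chi_l=\chi_{A_l}$, and note that $\chi_1$ is a single sine.

Define $\mathcal L=e^{-\theta X}$, where the self-adjoint operator $X$ acts on the range of $\Pi_j$ as follows.

- On each chain $\operatorname{span}\{\chi_1,\dots,\chi_n\}$, its matrix is $jI+J$, with $W=W_j$. Denote its orthonormal eigenvectors there by $V_l$ and its eigenvalues by $\mu_l$. Then $|\mu_l-j|\le W_j$.
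- On $\operatorname{span}\{w_k:k\in B_l\}$, it is multiplication by $\mu_l$.
- On the orthogonal complement $E_j$ of all these spaces in the range of $\Pi_j$, it is multiplication by $j$.

The intervals $B_l$ serve only to make the two-sided coefficient condition hold.

**The true function.** Choose an unused frequency $k_j$ in each block. With $r=(\alpha+\frac12)/\theta$, put
$$\beta_j=\sqrt{M_j}\,e^{-\theta r(j+W_j)}=e^{-\alpha j+o(j)},$$
and define
$$\Pi_j\phi_*=e^{-\alpha j}w_{k_j}+\sum_{m\in\mathcal M_j}\Bigl(\beta_j\chi_1+\sqrt{M_j}\sum_{l=1}^ne^{-\theta r\mu_l}w_{\min B_l}\Bigr).$$
The sum over $m$ has uniform norm at most
$$Cj^3e^{-\alpha j}\exp\bigl(\theta rW_j-\tfrac12j^{3/4}\bigr)=O(e^{-\alpha j}).$$
Thus $\phi_*\in\mathcal C^\alpha$. Multiplying it by a positive constant places it in the unit ball and changes only constants below.

**Verification of Assumption 2.1.** The space $L^2$ is the orthogonal sum of the spaces $E_j$ and $\operatorname{span}(\{V_l\}\cup\{w_k:k\in B_l\})$, and $\mathcal L$ is scalar on each of them. The projection of $\phi_*$ onto $E_j$ has squared norm $e^{-2\alpha j}\asymp(\dim E_j)e^{-2\theta rj}$. Its projection onto a space of the second kind has squared norm between $M_je^{-2\theta r\mu_l}$ and $2M_je^{-2\theta r\mu_l}$. In each space, choose an orthonormal basis in which this projection has equal coordinates. These bases form an eigenbasis with $|c_i|\asymp\lambda_i^r$.

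For $x\ge0$, at least $\dim E_{\lfloor x\rfloor}\ge ce^x$ eigenfunctions have $x_i\le x$. All eigenfunctions with $x_i\le x$ are combinations of sines from blocks $j\le x$ and from reserved intervals in blocks with $j-W_j\le x$. By (4.2), there are at most $Ce^x$ such sines, and their frequencies are at most $Ce^{2x}$. It follows that $x_i=\log i+O(1)$. Bessel's inequality gives $\sum_{x_i\le x}\psi_i^2\le Ce^x$, and Cauchy–Schwarz gives $\|\psi_i'\|_\infty\le Ce^{5x_i/2}$. Hence Assumption 2.1 holds.

**Part (a).** Fix $\nu<\nu'<\nu_\ell(s)$. If $a<\infty$, choose $\omega\in(0,\pi/a)$ such that
$$\nu'<\alpha-\ell(\theta\omega/\pi).\tag{4.5}$$
If $a=\infty$, take $\omega=0$, which also satisfies (4.5). With $h=u-j$, we have
$$|F_a(J-h)_{ll'}|\le e^{-\nu'h+o(j)}\exp\bigl(-\omega\tau_mj|l-l'|/n\bigr).$$
For finite $a$, this follows from Lemma 4.3(a). For $a=\infty$, it follows from $F_\infty(x)\le e^{\nu'x}$ and $\|J\|\le W_j$. The scalars $F_a(-h)$ and $F_a(\mu_l-u)$ are also at most $e^{-\nu'h+o(j)}$.

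Writing $\Pi_{B_l}$ for the projection onto the frequencies in $B_l$, we have
$$\begin{aligned}F_a(X-u)\Pi_j={}&F_a(-h)\Pi_j+\sum_{m,l}\bigl(F_a(\mu_l-u)-F_a(-h)\bigr)\Pi_{B_l}\\&+\sum_{m,l,l'}\bigl(F_a(J-h)-F_a(-h)I\bigr)_{ll'}\,\langle\,\cdot\,,\chi_{l'}\rangle\chi_l.\end{aligned}$$
By (4.3), the rank-one operator $\langle\,\cdot\,,\chi_{l'}\rangle\chi_l$ has norm at most $Cj\exp(d_mj|l-l'|/n)$ on $L^p$. There are $O(j^5)$ terms, and $d_m-\omega\tau_m\le\ell(\theta\omega/\pi)$. Therefore
$$\|F_a(X-u)\Pi_j\|_{L^p\to L^p}\le\exp\bigl(-\nu'(u-j)+\ell(\theta\omega/\pi)j+o(j)\bigr).$$
Summing over $j$ with (4.4) and (4.5) gives
$$\|F_a(X-u)\phi\|_p\le Ce^{-\nu'u}\|\phi\|_{\mathcal C^\alpha}.$$
This bounds the bias for the true function $\phi$. The noise term does not depend on $\phi$. The choice (3.2), with $\nu'$ in place of $\nu$, and Lemma 2.2(c) now prove (a).

**Part (b).** Fix $m$, let $u$ be large, and put $j=\lfloor u\rfloor$ and $h=u-j$. The chain for $(j,m)$ reduces $X$, and the projection of $\phi_*$ onto it is $\beta_j\chi_1$. Hence $\langle b_a(u),\chi_l\rangle=\beta_jF_a(J-h)_{l1}$. Hölder's inequality, (4.3) and Lemma 4.3(b) give
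$$\|b_a(u)\|_p\ge\max_{l\in\{n-1,n\}}\frac{\beta_j|F_a(J-h)_{l1}|}{\|\chi_l\|_{p'}}\ge\exp\bigl((-\alpha+d_m-\pi\tau_m/a)j+o(j)\bigr).$$
Since $m$ is arbitrary, (4.1) and Lemma 2.2(a) imply
$$\|b_a(u)\|_p\ge e^{-(\nu_\ell(s)+o(1))u}\qquad(u\to\infty).\tag{4.6}$$
Lemma 3.4(b) proves (b). ∎

### 4.3 A fixed deconvolution operator

For Theorem 4.2, we use quadratic residues to scatter the eigenvalues over a sparse set of frequencies. Let $\{\cdot\}$ denote the fractional part. The following Weyl-type estimate is proved in Appendix A.

**Lemma 4.4.** Let $M$ be an odd prime, let $I$ consist of $M$ consecutive positive integers, and let $f$ have bounded variation on $[0,1]$. Then
$$\Bigl\|\sum_{k\in I}\Bigl(f(\{k^2/M\})-\int_0^1f\Bigr)w_k\Bigr\|_\infty\le C\operatorname{Var}(f)\sqrt M\log^2M.$$

*Proof of Theorem 4.2.*

**The operator.** In each block $j\ge j_0$, reserve $2j$ disjoint intervals $I^\pm_{j,m}$, $1\le m\le j$, each of length $M_j$. For $k$ in one of them, set
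$$z_k=W_j\bigl(2\{k^2/M_j\}-1\bigr),\qquad x(k)=j+z_k.$$
For all other $k$, set $x(k)=\log k$. Define $\mathcal Lw_k=e^{-\theta x(k)}w_k$. This is a convolution operator on odd periodic functions, and it depends only on $\theta$.

By (4.2), $\#\{k:x(k)\le x\}\sim e^x$, so $\lambda_i\sim i^{-\theta}$. The eigenfunction condition holds because $|w_k|\le\sqrt2$ and $\log k\le2x(k)+1$.

**The signs.** Let $\phi_*=\sum_k\varepsilon_ke^{-\theta rx(k)}w_k$, where the $\varepsilon_k$ are independent random signs. In the rest of this proof, expectations refer to these signs. For $m\in\mathcal M_j$, put $T=\tau_mj\in[j^{3/4},j^{5/4}]$ and prescribe
$$\mathbb E\varepsilon_k=e^{(d_m-\delta)j}e^{-(z_k-\theta r/2)^2}\times\begin{cases}\cos(Tz_k),&k\in I^+_{j,m},\\ \sin(Tz_k),&k\in I^-_{j,m}.\end{cases}$$
All other signs have mean zero.

Apply estimate (A.1) of the appendix to $\varepsilon_k-\mathbb E\varepsilon_k$ and sum over $j$. Almost surely, $\phi_*-\mathbb E\phi_*$ is continuous and
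$$\|b_a(u)-\mathbb Eb_a(u)\|_\infty=O(e^{-\nu u})\qquad\text{for all finite }a\ge\theta\text{ and all }\nu<\min\{a,\alpha\}.\tag{4.7}$$
Fix signs with these properties.

**The mean bias.** Put $h=u-j$ and $\Lambda=\min\{1,e^{-ah}\}$. The component of $\mathbb Eb_a(u)$ on $I=I^\pm_{j,m}$ is
$$e^{-\theta^2r^2/4}\,e^{(d_m-\delta-\theta r)j}\sum_{k\in I}f^\pm(z_k)w_k,$$
where $f^+$ and $f^-$ are the real and imaginary parts of $e^{-z^2+\mathrm iTz}F_a(z-h)$ for real $z$. We have $F_a(z-h)\le e^{a|z|}\Lambda$ and $0\le F_a'\le aF_a$. Hence $\operatorname{Var}(f^\pm)\le CT\Lambda$, and the integral of $|f^\pm|$ over $|z|>W_j$ is at most $C\Lambda e^{-W_j^2/2}$. By Lemma 4.4, the component equals
$$e^{(d_m-\delta-\alpha)j+o(j)}\,Q^\pm\chi_I+O_{L^\infty}\bigl(\Lambda e^{-\alpha j+o(j)}\bigr),\tag{4.8}$$
where $Q^\pm=\int_{\mathbb R}f^\pm$.

To compute these integrals, move the contour to $\operatorname{Im}z=2\pi/a$ and use that $F_a$ has period $2\pi\mathrm i/a$. The contour crosses one pole of $F_a(z-h)$, at $z_*=h+\mathrm i\pi/a$, with residue $1/a$. Thus
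$$Q^++\mathrm iQ^-=\frac{2\pi\mathrm i}{a}e^{-z_*^2+\mathrm iTz_*}+O\bigl(\Lambda e^{-2\pi T/a}\bigr).$$
Consequently $|Q^\pm|\le C\Lambda e^{-\pi T/a}$ for all $h$. Also, $\max_\pm|Q^\pm|\ge ce^{-\pi T/a}$ for $0\le h\le1$ and large $j$.

The same calculation with $F_a$ and $\Lambda$ replaced by $1$ describes $\mathbb E\phi_*$. In that case $|Q^\pm|\le\sqrt\pi e^{-T^2/4}$, and $T^2\ge j^{3/2}$. Each component then has uniform norm at most $e^{-\alpha j+o(j)}$. Hence $\phi_*$ is continuous, and Assumption 2.1 holds.

**The rates.** By (4.1) and (4.3), the $L^p$ norm of (4.8) is at most
$$\Lambda\exp\bigl((\ell(\theta/a)-\alpha)j+o(j)\bigr).$$
Summing over the intervals and using (4.7) gives $\|b_a(u)\|_p=O(e^{-\nu u})$ whenever $0<\nu<\nu_\ell(s)$.

It remains to prove (4.6). If $\nu_\ell(s)=\min\{a,\alpha\}$, it follows from Lemma 2.2(a). Otherwise, take any $m$ with $\alpha-d_m+\pi\tau_m/a<\min\{a,\alpha\}$, and put $j=\lfloor u\rfloor$. Pair $b_a(u)$ with $\chi_I/\|\chi_I\|_{p'}$, where $I=I^\pm_{j,m}$ has the larger $|Q^\pm|$. The remainders in (4.7) and (4.8) have smaller order than the main term, so
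$$\|b_a(u)\|_p\ge\exp\bigl((-\alpha+d_m-\pi\tau_m/a)j+o(j)\bigr).$$
By (4.1), this yields (4.6). Both conclusions now follow from Lemma 3.4. ∎

## 5 Limitations

The results determine exponents. They do not resolve logarithmic or other subpolynomial factors, and these factors are large in our constructions.

The necessary condition in Theorem 3.2 concerns hyper-parameters that depend continuously on $\sigma$. We do not classify the curves obtainable by discontinuous choices, which might exploit cancellations at isolated values of $\lambda$. The lower bounds in Section 4 have no such restriction.

The operators are designed to be extremal. We do not claim that over-smoothing causes a loss for the Green's function tested in [11], or for typical operators arising from data.

## 6 Conclusion

The optimality of over-smoothing by adaptive fractional Sobolev norms does not extend from $L^2$ to any $L^p$ with $p>2$. The possible losses of regularity are exactly the convex nonincreasing functions of $1/(s+1)$ with values in $[0,\frac12-\frac1p]$, and they can destroy consistency. This gives a reason for moderate smoothing that persists when the hyper-parameter is chosen perfectly.

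## Appendix A Technical proofs

**An estimate for random sums.** We use a standard net argument of Salem–Zygmund type. Assume conditions 1 and 3 of Assumption 2.1. Let the $\zeta_i$ be independent and centered, and either standard Gaussian or bounded by $2$. Put $S_n=\sum_{i\le n}\zeta_i\psi_i$.

At each point, the sub-Gaussian moment bound gives $\mathbb E|S_n(t)|^q\le C_qn^{q/2}$. The set $\mathcal S$ has an $n^{-K-1}$-net with $O(n^{K+1})$ points. Moving to the nearest net point changes $S_n$ by at most $Kn^{-1}\sum_{i\le n}|\zeta_i|$. Thus
$$\mathbb E\|S_n\|_\infty^q\le C_qn^{K+1+q/2}.$$
Choose $q\ge2$ with $q\epsilon>K+2$ and sum over $n$. This shows that $Z=\sup_nn^{-1/2-\epsilon}\|S_n\|_\infty$ has a finite second moment. For any nonnegative monotone functions $f_1,f_2$, summation by parts now gives
$$\Bigl\|\sum_{j<x_i\le j+1}f_1(x_i)f_2(x_i)\zeta_i\psi_i\Bigr\|_\infty\le CZe^{(1/2+\epsilon)j}\sup_{[j,j+1]}f_1\ \sup_{[j,j+1]}f_2.\tag{A.1}$$

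*Proof of Lemma 2.2.* (a) For $u\ge0$, the terms with $x_i>u$ contribute at least $ce^{-2\alpha u}$ to $\|b_a(u)\|_2^2$. If $a<\infty$, the first term contributes at least $ce^{-2au}$. For $u<0$, use that $\|b_a(u)\|_2$ is nonincreasing in $u$.

(b) We have $1-F_a(x-u)\le e^{\gamma(u-x)}$. By (2.1), the terms with $j<x_i\le j+1$ contribute at most $Ce^{\gamma u}e^{(\delta-\alpha-\gamma)j}$. Sum over $j$.

(c) We may assume $\kappa+\epsilon<\theta$. Apply (A.1) with $f_1(x)=1-F_a(x-u)\le\min\{1,e^{\theta(u-x)}\}$ and $f_2(x)=e^{\theta x/2}$. This gives
$$\|\eta_a(u)\|_\infty\le CZ\sum_je^{(\kappa+\epsilon)j}\min\{1,e^{\theta(u-j)}\}\le CZe^{(\kappa+\epsilon)u_+}.$$

(d) For large $u$, the number $N=\#\{i:x_i\le u\}$ is comparable to $e^u$. For $N/2<i\le N$, the coefficient of $\xi_i\psi_i$ in $\eta_a(u)$ is at least $ce^{\theta u/2}$. If $c_i\xi_i<0$, the bias and noise terms in coordinate $i$ of (2.2) do not cancel. Hence
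$$\|\widehat\phi^s_\lambda-\phi_*\|_2^2\ge c\sigma^2e^{\theta u}\sum_{N/2<i\le N}\xi_i^2\,\mathbf 1_{\{c_i\xi_i<0\}}.$$
The summands are independent and identically distributed, with mean $\frac12$. Taking expectations proves the first claim, and the strong law of large numbers proves the second. ∎

*Proof of Lemma 4.3.* We use Bernstein's estimate [15, Theorem 8.1]. If $f$ is holomorphic and bounded by $K_f$ in the ellipse with foci $\pm W$ and semi-minor axis $\omega$, then the $k$th Chebyshev coefficient of $f(W\,\cdot)$ has modulus at most $2K_f\exp(-k\operatorname{arsinh}(\omega/W))$.

The $k$th Chebyshev polynomial of $J/W$ has norm at most $1$, and its $(l,l')$ entry vanishes if $k<|l-l'|$. Since $\operatorname{arsinh}(\omega/W)=\omega/W+O(W^{-3})$ and $n\le W^3$, summing the series gives
$$|f(J)_{ll'}|\le C_\omega K_fWe^{-\omega|l-l'|/W}.\tag{A.2}$$

(a) On $|\operatorname{Im}z|\le\omega<\pi/a$, we have $|F_a(z)|\le C\min\{1,e^{a\operatorname{Re}z}\}$. The ellipse lies in this strip and in the half-plane $\operatorname{Re}z\le W+\omega$. Apply (A.2) to $f(z)=F_a(z-h)$.

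(b) First let $a<\infty$, and put $z_*=h+\mathrm i\pi/a$. The function
$$F_a(z-h)-\frac1a\Bigl(\frac1{z-z_*}+\frac1{z-\bar z_*}\Bigr)$$
is holomorphic and bounded on $|\operatorname{Im}z|\le2\pi/a$, uniformly in $h$. By (A.2), for $l\in\{n-1,n\}$,
$$F_a(J-h)_{l1}=-\frac2a\operatorname{Re}\bigl[(z_*-J)^{-1}\bigr]_{l1}+O\bigl(We^{-2\pi n/(aW)}\bigr).\tag{A.3}$$
Write $z_*=W\cos\vartheta$, with $\vartheta=\frac\pi2-z_*/W+O(W^{-3})$. The recurrence for tridiagonal determinants and Cramer's rule give
$$\zeta:=\bigl[(z_*-J)^{-1}\bigr]_{n1}=\frac{2\sin\vartheta}{W\sin((n+1)\vartheta)},\qquad\bigl[(z_*-J)^{-1}\bigr]_{n-1,1}=\frac{2z_*}{W}\zeta.$$
Since $n\le W^3$, we get $|\zeta|\ge cW^{-1}e^{-\pi n/(aW)}$. The identity $\operatorname{Re}(z_*\zeta)=h\operatorname{Re}\zeta-\frac\pi a\operatorname{Im}\zeta$ shows that
$$\max\{|\operatorname{Re}\zeta|,\ |\operatorname{Re}(z_*\zeta)|\}\ge c|\zeta|.$$
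One of the two main terms in (A.3) therefore has modulus at least $cW^{-2}e^{-\pi n/(aW)}$. The remainder is negligible because $n/W\ge W$.

Now let $a=\infty$, and put $\varphi=\pi/(n+1)$. The eigenvalues of $J$ are $W\cos(k\varphi)$, and the normalized eigenvectors have entries $\sqrt{2/(n+1)}\sin(kl\varphi)$. If $k_0$ eigenvalues exceed $h$, then
$$F_\infty(J-h)_{n1}=\frac2{n+1}\sum_{k=1}^{k_0}(-1)^{k+1}\sin^2(k\varphi)=\frac{(-1)^{k_0+1}}{2(n+1)}\Bigl(1-\frac{\cos((2k_0+1)\varphi)}{\cos\varphi}\Bigr).$$
The last identity follows by induction on $k_0$. Since $k_0\varphi=\frac\pi2+O(1/W)$, the modulus is at least $1/(2n+2)\ge cW^{-3}$ for large $W$. ∎

*Proof of Lemma 4.4.* Expand $f(k/M)=\sum_{q=0}^{M-1}\hat f(q)e^{2\pi\mathrm iqk/M}$ for $0\le k<M$. The Riemann sum estimate and summation by parts give
$$\Bigl|\hat f(0)-\int_0^1f\Bigr|\le\frac{\operatorname{Var}(f)}M,\qquad|\hat f(q)|\le\frac{\operatorname{Var}(f)}{2\min\{q,M-q\}}\quad(q\ne0).$$
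Let $q\ne0$ and $t\in\mathbb R$. Expanding the square and grouping terms by the difference $d$ of the indices yields
$$\Bigl|\sum_{k\in I}e^{2\pi\mathrm iqk^2/M+\mathrm ikt}\Bigr|^2\le M+2\sum_{d=1}^{M-1}\frac1{|\sin(2\pi qd/M)|}\le CM\log M,$$
because $2qd$ runs through the nonzero residues modulo $M$. Write $w_k$ as a combination of two exponentials and sum over $q$. ∎

## References

[1] M. Benzi, P. Boito and N. Razouk. Decay properties of spectral projectors with applications to electronic structure. *SIAM Review*, 55(1):3–64, 2013.

[2] H. Bohr. On the summability function and the order function of Dirichlet series. *Danske Vid. Selsk. Mat.-Fys. Medd.*, 27(4), 1952.

[3] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

[4] P. S. Dhillon, D. P. Foster, S. M. Kakade and L. H. Ungar. A risk comparison of ordinary least squares vs ridge regression. *Journal of Machine Learning Research*, 14:1505–1511, 2013.

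[5] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *Journal of Machine Learning Research*, 21(205), 2020.

[6] M. Haase. *The Functional Calculus for Sectorial Operators*. Birkhäuser, 2006.

[7] G. H. Hardy and M. Riesz. *The General Theory of Dirichlet's Series*. Cambridge University Press, 1915.

[8] M. E. Hochstenbach and L. Reichel. Fractional Tikhonov regularization for linear discrete ill-posed problems. *BIT Numerical Mathematics*, 51:197–215, 2011.

[9] Y. Hou and Y. Li. Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065, 2026.

[10] J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

[11] Q. Lang and F. Lu. Small noise analysis for Tikhonov and RKHS regularizations. arXiv:2305.11055, 2023.

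[12] F. Lu, Q. Lang and Q. An. Data adaptive RKHS Tikhonov regularization for learning kernels in operators. *Proceedings of Mathematical and Scientific Machine Learning*, PMLR 190:158–172, 2022.

[13] D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[14] F. Natterer. Error bounds for Tikhonov regularization in Hilbert scales. *Applicable Analysis*, 18:29–37, 1984.

[15] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[16] J. Wang, F. Lu and Y. Yu. When rough data helps: a phase transition in convergence rates for kernel recovery in integral operators. arXiv:2606.17672, 2026.

[17] H. Zhang, Y. Li and Q. Lin. On the optimality of misspecified spectral algorithms. arXiv:2303.14942, 2023.

[18] A. Zygmund. *Trigonometric Series*. Cambridge University Press, second edition, 1959.
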